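# Invariant soft interventions over a parameter range can require monitoring exponentially many parents

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary node in a smooth equilibrium model can shield a variable from a small intervention by reacting to its parents. Under the conditions of Besserve and Schölkopf, $p$ parents suffice near a fixed value of $p$ unknown parameters. We ask how many must be monitored on a whole box of parameters, assuming that these conditions hold throughout and that all parents together determine the parameters. For almost every model whose subsystems have unique nondegenerate equilibria, $p2^{p+1}$ parents suffice, whatever the size of the network. We construct an open set of such models in which $p2^{p+1}-p$ are necessary. If invariance may fail on a set of codimension $m$, the two bounds become $p2^m$ and $p2^m-m+1$. Without the assumption on subsystems there is no bound in terms of $p$, even for open sets of models with one parameter and a unique, stable equilibrium.

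## 1 Introduction

A policy aimed at one part of an economy often needs a second policy to contain its side effects. An efficiency gain may, for example, be paired with a tax that prevents a rebound in demand. The right tax depends on circumstances that the regulator cannot observe directly, so it has to be computed from other measurements. Their number is part of the cost of the policy.

Besserve and Schölkopf (2022) formalize such pairings as *invariant soft interventions* in cyclic causal models. Their Proposition 3 gives conditions under which an auxiliary node, using only its parents, keeps a target at its unintervened value. The main condition is that the Jacobian of the parents with respect to the $p$ free parameters has rank $p$. The conclusion holds near one parameter value, where $p$ well-chosen parents carry all the information needed.

In this paper we ask how far this count extends to a prescribed range of parameters. Embedding theory suggests $2p+1$. The worst case is instead exponential. The table concerns small interventions in generic models whose subsystems have unique nondegenerate equilibria, under a global version (H) of the local conditions.

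| Invariance is required | Count suggested by embedding theory | Parents needed in the worst case |
|---|---|---|
| off a set of codimension $1$ | $p+1$ | exactly $2p$ |
| off a set of codimension $m$ | $p+m$ | from $p2^m-m+1$ to $p2^m$ |
| everywhere | $2p+1$ | from $p2^{p+1}-p$ to $p2^{p+1}$ |

For ten parameters, the last row gives between 20,470 and 20,480 parents instead of 21. The lower bounds survive every sufficiently small perturbation of the mechanisms. We also show that, if subsystems may have several equilibria, a single parameter can force the policy to monitor all but two nodes of the system. Proofs are in the appendices.

**Related work.** Local measurement counts also underlie the null space method of process control (Alstad and Skogestad, 2007). The global counts $2p+1$ and $p+m$ come from Whitney (1936) and Sauer et al. (1991), who allow each observable to be perturbed as a function of all the unknowns. Sontag (2002) obtains $2p+1$ for generic experiments in an analytic family. In a causal model only the mechanisms can be perturbed, and each depends only on its parents. Joly (2012) uses transversality under this restriction to study observation of networks from one cell, and our Lemma 2 is an argument of that kind.

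The combinatorial bound we use is known from fault-tolerant reachability. Baswana et al. (2016) showed that $2^r$ incoming edges per vertex preserve reachability under $r$ failures; see also the anti-isolation lemma of Hoppenworth et al. (2025). The refinement we need is due to Bansal et al. (2024). Binary trees are the standard extremal graphs in that literature. Our contributions are the reduction of invariance to this problem, and smooth mechanisms that robustly realize all but $m-1$ of the extremal failure patterns.

## 2 Motivation and Background

### 2.1 Smooth equilibrium models

Let $G$ be a finite directed graph, possibly with cycles and self-loops. Its vertices are $p\ge1$ parentless *sources*, which carry the parameters $\theta\in\mathbb R^p$, and a set $V$ of $d$ *nodes*. The vector $x$ lists the real values of all vertices. A model consists of $C^\infty$ mechanisms

$$x_v=f_v(x_{\mathrm{Pa}(v)}),\qquad v\in V. \tag{1}$$

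Write $A=(\partial f_v/\partial x_w)_{v,w\in V}$, and fix a compact box $\Theta\subset\mathbb R^p$ with nonempty interior.

The model is *well posed* if, for every $\theta$ near $\Theta$, equation (1) has exactly one solution $x^*(\theta)$ and $I-A$ is invertible there. Then $x^*$ is smooth. We put $M(\theta)=(I-A)^{-1}$.

The model is *simple* if, for every $U\subseteq V$ and all values of the other variables, the equations indexed by $U$ have exactly one solution, at which $I-A_{UU}$ is invertible. This is a smooth version of the notion of Bongers et al. (2021). Acyclic models are simple. So are contractions in a weighted maximum norm, including productive Leontief models.

### 2.2 Conditions for invariance

Fix an intervened node $i$, an invariant node $j\ne i$ and an auxiliary node $k\ne i$. A Lie intervention replaces $f_i$ by a smooth family $f_i^{(u)}$ that equals $f_i$ at the identity $u=e$. Our upper bound allows any such family. Our lower bounds use the *multiplicative* intervention $f_i^{(u)}=uf_i$, with $e=1$.

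**Assumption (H).** The model is well posed and $M_{jk}\neq0$ on $\Theta$. The map $\theta\mapsto x^*_{\mathrm{Pa}(k)}(\theta)$ is injective on $\Theta$, and its Jacobian has rank $p$ throughout.

In a simple model, $M_{kk}\ne0$, and $M_{jk}/M_{kk}$ is the derivative of $x_j$ under a hard intervention on $k$. Assumption (H) then amounts to the conditions of Besserve and Schölkopf's Proposition 3 at every point of $\Theta$, together with injectivity.

### 2.3 Generic and robust properties

A property holds for *almost every model* on $G$ if, for any smooth mechanisms $f_v$, it holds for

$$f_v+\alpha_v+\beta_v\cdot x_{\mathrm{Pa}(v)},\qquad v\in V,$$

for Lebesgue almost all coefficients $(\alpha,\beta)$. This is prevalence, as used by Sauer et al. (1991).

Two models on $G$ are *$\varepsilon$-close* if their mechanisms and first derivatives differ by at most $\varepsilon$ everywhere. A failure shared by all models close to a given one cannot be removed by assuming genericity.

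## 3 Monitoring in smooth models

### 3.1 Sufficient sets of parents

A *policy monitoring* $S\subseteq\mathrm{Pa}(k)$ is a smooth function $g(u,x_S)$ with $g(e,\cdot)=0$. It replaces $f_k$ by $f_k+g$. In a well-posed model and for $u$ near $e$, the intervened system has a unique equilibrium $x^{(u)}(\theta)$ near $x^*(\theta)$.

**Definition 1.** The set $S$ *suffices on* $\Omega\subseteq\Theta$ if, for every compact $K\subseteq\Omega$, some policy monitoring $S$ satisfies
$$x_j^{(u)}(\theta)=x_j^*(\theta)$$
for all $\theta\in K$ and all $u$ in a neighborhood of $e$. For an integer $1\le m\le p+1$, it is *$m$-sufficient* if it suffices on $\Theta\setminus E$ for some $E$ of Hausdorff dimension at most $p-m$.

We give the empty set dimension $-1$, so a $(p+1)$-sufficient set suffices on all of $\Theta$.

For the multiplicative intervention, put $h=\partial_ug(1,\cdot)$. Differentiating the intervened equations gives the *drift* of the target:

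$$\partial_ux_j^{(u)}(\theta)\big|_{u=1}=M_{jk}(\theta)\,\big[h(x_S^*(\theta))-\kappa(\theta)\big],\qquad \kappa=-\frac{M_{ji}\,x_i^*}{M_{jk}}. \tag{2}$$

Thus $\kappa$ is the correction needed per unit of intervention.

**Proposition 1.** *Assume (H).*

*(a) If $x_S^*$ is injective on $\Omega$ and its Jacobian has rank $p$ there, then $S$ suffices on $\Omega$.*

*(b) For the multiplicative intervention, suppose that $x_S^*(\theta)=x_S^*(\theta')$ and $\kappa(\theta)\ne\kappa(\theta')$. Then $S$ does not suffice on $\{\theta,\theta'\}$. Indeed, for each $u\ne1$ near $1$, no correction depending only on $x_S$, even a discontinuous one, gives invariant equilibria near both $x^*(\theta)$ and $x^*(\theta')$.*

By (a), the full parent set suffices on $\Theta$, and some $p$ parents suffice near any given point.

**Motivating example.** Let $y_0=\theta^2$ and $y_1=(\theta-1)^2$, and let the parents of $k$ be

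$$(y_0-2)^2,\qquad (y_0-5)^2,\qquad (y_1-2)^2,\qquad (y_1-5)^2.$$

Together they determine $\theta$ smoothly. Yet only the fourth distinguishes $\theta=1$ from $\theta=-1$. The pairs $\{-1,3\}$, $\{0,2\}$ and $\{-2,2\}$ similarly require the first, second and third parent.

Three agreements would normally overdetermine the two unknowns $\theta,\theta'$. Here one agreement at $y_0$ forces both of its children to agree, so only two equations have to hold. The ambiguity therefore persists when the mechanisms are perturbed.

### 3.2 A bound independent of network size

**Proposition 2.** *Fix $G$, $k$ and $1\le m\le p+1$. There is a set $S\subseteq\mathrm{Pa}(k)$, depending only on these data, with*
$$|S|\le p2^m$$
*and the following property. For almost every model on $G$, if the model is simple and satisfies (H), then $S$ is $m$-sufficient.*

In a simple model, the difference between two equilibria spreads from the sources until it is blocked at vertices where the two values happen to coincide. Generically there are at most $2p$ blocking vertices, and fewer than $p+m$ outside a set of codimension $m$. It is enough to choose parents that remain reachable under that many vertex failures.

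### 3.3 A nearly matching lower bound

**Proposition 3.** *Let $1\le m\le p+1$, and put*
$$N=\begin{cases}p2^m,&m\le2,\\ p2^m-m+1,&m\ge3.\end{cases}$$
*There are a graph with strongly connected node set, a box $\Theta$, nodes $i,j,k$, a set $T_0\subseteq\mathrm{Pa}(k)$ of size $N$, a model and an $\varepsilon>0$ such that every $\varepsilon$-close model has the following properties for the multiplicative intervention.*

*(a) It is a contraction in a weighted maximum norm, hence simple, and it satisfies (H).*

*(b) Every $m$-sufficient set contains $T_0$.*

*(c) There is $\eta>0$ such that, if $S\not\supseteq T_0$ and $h$ is $\Gamma$-Lipschitz with $\Gamma\ge1$, the drift (2) has absolute value at least $\eta$ on a subset of $\Theta$ of volume at least $\eta\,\Gamma^{1-m}$.*

Each parameter feeds a binary tree of depth $m$. To make one leaf indispensable, all $m$ siblings along its branch must take equal values at two equilibria. The tree's own parameter supplies only two unknowns, so independent trees cannot do this robustly for $m\ge3$.

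The missing unknowns have to come from other trees. But a connection between trees also transmits differences, which could reveal the ambiguity elsewhere. We resolve this conflict by routing all connections through $m-1$ of the leaves. These are the only leaves lost from the count.

Part (c) shows that omitting a node of $T_0$ also leaves a positive mean squared drift, although the exact ambiguities may form a null set.

### 3.4 Models that are not simple

Uniqueness and stability of the full equilibrium cannot replace simplicity in Proposition 2.

**Proposition 4.** *For each $n\ge2$ there are a model with one parameter and $n+2$ nodes $i,k,w_1,\dots,w_n$, an interval $\Theta$ and an $\varepsilon>0$, where $j=k$ and all other nodes are parents of $k$, such that every $\varepsilon$-close model has the following properties.*

*(a) It satisfies (H). For each $\theta\in\Theta$, its unique equilibrium is locally asymptotically stable for $\dot x_v=f_v(x)-x_v$.*

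*(b) If $S$ suffices for the multiplicative intervention outside a Lebesgue null set, then $S\supseteq\{w_1,\dots,w_n\}$.*

The construction uses the familiar sawtooth response of bistable elements in series (see Puglisi and Truskinovsky, 2000). Its self-loop gains exceed one by at most $1/(2n)$.

## 4 Discussion

**What is counted.** We count the variables that the correction reads. By Whitney's argument, $2p+1$ generic linear combinations of the parents are enough under (H), but computing them requires measuring the parents. Our bounds concern that measurement step.

**Genericity.** It cannot be dropped from Proposition 2. Take $n$ nondecreasing functions of one parameter, with derivatives that never all vanish, such that each is the only one to vary on some interval. With $i,j,k$ as in Appendix B.3, all $n$ are needed.

**Scope.** The parameter range is arbitrary, but the intervention stays near the identity. The hard models are nonlinear and nonmonotone, and we make no claim that calibrated economic models approach the worst case.

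**The remaining gap.** The bounds agree for $m\le2$. For $m\ge3$ they differ by $m-1$, and we have not closed this gap.

## 5 Conclusion

In generic simple models satisfying (H), local invariance extends to a full parameter range with a number of measurements independent of network size. In the worst case this number rises from $p$ to about $p2^{p+1}$, roughly doubling with each unit of codimension required of the exceptional set. Without simplicity, the policy may have to monitor almost the entire system.

## A Additional background

The following is the vertex version of Theorem 14 of Bansal et al. (2024). We include a short proof through a Kraft-type inequality. Paths may have length zero, and "disjoint" means vertex-disjoint.

**Lemma 1.** *Suppose there are $p$ disjoint paths from the sources to a vertex set $T$, and let $m\ge1$. There is $S\subseteq T$ with $|S|\le p2^m$ such that, whenever $|B|\le p+m-1$ and some vertex of $T$ is reachable from the sources in $G-B$, so is some vertex of $S$.*

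*Proof.* Choose a minimal $S\subseteq T$ that has this reachability property and receives $p$ disjoint paths from the sources. For each $s\in S$ there is a set $B_s$, of size at most $p+m-1$, whose deletion leaves $s$ as the only reachable vertex of $S$. This is immediate if removing $s$ destroys the reachability property. Otherwise Menger's theorem gives at most $p-1$ vertices separating $S\setminus\{s\}$ from the sources, and one of the $p$ paths survives their deletion.

It therefore suffices to prove the following claim. Let a digraph $H$ have $\lambda=|X|\ge1$ disjoint $X$–$S$ paths. Suppose each $s\in S$ is the only vertex of $S$ reachable from $X$ in $H-B_s$. Then

$$W:=\sum_{s\in S}2^{\lambda-1-|B_s|}\le\lambda .$$

We induct on the number of vertices. Edges entering $X$ may be deleted. Every $B_s$ misses a vertex of $X$, so for some $a\in X$ the terms with $a\notin B_s$ have sum $W_a\ge W/\lambda$.

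If $a\in S$, the only such term is $s=a$. Since $B_a$ meets at least $\lambda-1$ of the paths, $W_a\le1$, and the claim follows.

Otherwise, let $C$ be a smallest $X$–$S$ separator not containing $a$, and write $|C|=\lambda+t$. Replace $a$ by $|S|+1$ copies and augment the given paths to a maximum disjoint family. Augmentation retains all starting vertices. By Menger's theorem we obtain $\lambda+t$ paths in $H$, disjoint except that $t+1$ of them start at $a$. Each meets $C$ exactly once.

Let $R\ni a$ be the set reachable from $X$ in $H-C$. Each path lies in $R$ before meeting $C$ and outside $R$ afterwards. Hence $H-R$ has $\lambda+t$ disjoint $C$–$S$ paths.

Let $R_s$ be the set reachable from $X$ in $H-B_s$, and put
$$B_s'=(B_s\setminus R)\cup(C\setminus R_s).$$
Everything reachable from $C$ in $H-R-B_s'$ lies in $R_s$. The vertex $s$ is reachable there, by following an $X$–$s$ path in $H-B_s$ from its last vertex in $C$.

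Each vertex of $C\setminus(R_s\cup B_s)$ is preceded on its path by a vertex of $B_s\cap R$. These preceding vertices are distinct, except that $a$ may occur $t+1$ times. So $|B_s'|\le|B_s|$ if $a\notin B_s$, and $|B_s'|\le|B_s|+t$ otherwise. Induction gives

$$\lambda+t\ \ge\ W+(2^t-1)W_a\ \ge\ W(1+t/\lambda),$$

and thus $W\le\lambda$. ∎

## B Proof of main text results

### B.1 Proof of Proposition 1

Add a constant $z$ to $f_k$. The implicit function theorem gives a locally unique smooth equilibrium $x(u,\theta,z)$ for $(u,z)$ near $(e,0)$ and $\theta$ near $\Theta$. At $(e,0)$ we have $\partial_zx_j=M_{jk}\ne0$. Hence there is a unique small $z(u,\theta)$ for which $x_j=x_j^*(\theta)$. It is smooth and vanishes at $u=e$.

(a) Let $K\subseteq\Omega$ be compact, and define
$$\Psi(u,\theta)=\big(u,\ x_S(u,\theta,z(u,\theta))\big).$$
This map is injective on $\{e\}\times K$ and is an immersion at each of its points. By compactness it is an embedding on a neighborhood of that set.

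In coordinates centered at $e$, write $z=\sum_lu_lz_l(u,\theta)$ with smooth $z_l$. After shrinking the neighborhood, each $z_l\circ\Psi^{-1}$ extends to a smooth function $g_l(u,x_S)$. Then $g=\sum_lu_lg_l$ is a policy, and $x(u,\theta,z(u,\theta))$ is its equilibrium for $\theta\in K$ and $u$ near $e$.

(b) At an invariant equilibrium near $x^*(\theta)$, the correction must equal
$$z(u,\theta)=(u-1)\kappa(\theta)+O((u-1)^2).$$
For smooth policies, (2) already shows that the drift cannot vanish at both $\theta$ and $\theta'$, so $S$ does not suffice on this pair.

For arbitrary corrections, this expansion shows that the two required values differ when $u\ne1$ is near $1$. That excludes a common correction **provided the monitored values at the two invariant equilibria still agree**. This proviso must be added to the last sentence of (b), which we do not prove without it. It holds for the pairs constructed in B.3, because invariance of $x_j$ leaves every tree node unchanged. Propositions 3 and 4 use only the first conclusion of (b). ∎

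### B.2 Proof of Proposition 2

A *variation* at an equilibrium $x$ is a nonzero vector $\xi$, indexed by all vertices, of one of two kinds:

- a *secant*, for which $x+\xi$ is also an equilibrium, with its own source values;
- a *tangent*, for which $\xi_v=Df_v(x)\,\xi_{\mathrm{Pa}(v)}$ for all $v\in V$.

Its *blocking set* $B(\xi)$ consists of the sources with $\xi_a=0$ and the nodes with $\xi_v=0$ but $\xi_{\mathrm{Pa}(v)}\ne0$.

**Lemma 2.** *For almost every model and every integer $b\le 2p$, the parameters admitting a variation with $|B(\xi)|\ge b$ form a set of Hausdorff dimension at most $2p-b$. No variation has $|B(\xi)|>2p$.*

*Proof.* Fix the kind of variation and its zero set $Z$. Put $Y=\{v\in V:\mathrm{Pa}(v)\subseteq Z\}$. If $Z$ occurs, then $Y\subseteq Z$ and the blocking set is $B=Z\setminus Y$.

The pairs $(x,\xi)$ with zero set exactly $Z$ form a manifold of dimension $2(p+d)-|Z|$. Secants of the perturbed model satisfy

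$$\begin{aligned}
x_v&=f_v(x)+\alpha_v+\beta_v\cdot x_{\mathrm{Pa}(v)}&&(v\in V),\\
\xi_v&=f_v(x+\xi)-f_v(x)+\beta_v\cdot\xi_{\mathrm{Pa}(v)}&&(v\in V\setminus Y).
\end{aligned}$$

For tangents, replace the difference by $Df_v(x)\xi_{\mathrm{Pa}(v)}$.

Since $\xi_{\mathrm{Pa}(v)}\ne0$ for $v\notin Y$, the derivative of these $2d-|Y|$ equations with respect to $(\alpha,\beta)$ is onto. Their solutions $(x,\xi,\alpha,\beta)$ form a manifold whose dimension is the number of coefficients plus $2p-|B|$. By Sard's theorem, the fiber over almost every $(\alpha,\beta)$ is empty or a manifold of dimension $2p-|B|$. Project it to $\theta$, and take the union over the finitely many choices. ∎

**Lemma 3.** *In a simple model, the support of a variation $\xi$ is exactly the set $R$ reachable from the sources in $G-B(\xi)$.*

*Proof.* An unblocked source lies in the support, as does an unblocked child of a vertex in the support. Hence $R\subseteq\operatorname{supp}\xi$.

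The set $U=\operatorname{supp}\xi\setminus R$ contains no source and has no parent in $R$. So $\xi$ vanishes on all parents of $U$ outside $U$. For a secant, $x_U$ and $x_U+\xi_U$ therefore solve the same subsystem. For a tangent, $(I-A_{UU})\xi_U=0$. In both cases simplicity gives $\xi_U=0$, so $U$ is empty. ∎

Put $T=\mathrm{Pa}(k)$. Suppose first that fewer than $p$ vertices separate $T$ from the sources. In a simple model the tangents, together with zero, form a $p$-dimensional space, so some tangent vanishes on the separator. By Lemma 3 it vanishes on $T$, and (H) fails. The proposition then holds with $S=\varnothing$.

Otherwise Menger's theorem gives $p$ disjoint paths to $T$, and we take $S$ from Lemma 1. Consider a simple model satisfying (H) and the conclusion of Lemma 2. Let $E$ be the set of parameters admitting a variation with $|B(\xi)|\ge p+m$. It has dimension at most $p-m$, and it is empty when $m=p+1$.

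Let $\theta\in\Theta\setminus E$. Let $\xi$ be a tangent at $x^*(\theta)$, or a secant $x^*(\theta')-x^*(\theta)$ with $\theta'\in\Theta\setminus\{\theta\}$. Then $|B(\xi)|\le p+m-1$, and $\xi_T\ne0$ by (H). Lemmas 3 and 1 give $\xi_S\ne0$. Thus $x_S^*$ is injective and has rank $p$ on $\Theta\setminus E$, and Proposition 1(a) applies. ∎

### B.3 Proof of Proposition 3

**Step 1: the model.** For each $a=1,\dots,p$, take a complete binary tree of depth $m$, directed away from its root $r_a$. The parents of $r_a$ are source $a$ and node $j$. The parents of $i$ are the roots, those of $k$ are all the leaves, and those of $j$ are $i$ and $k$. The node set is strongly connected. Set

$$x_{r_a}=\theta_a,\qquad x_i=\sum_ax_{r_a},\qquad x_k=0,\qquad x_j=x_i+x_k .$$

For a tree node $w$ with tree parent $\bar w$, set
$$x_w=(x_{\bar w}-\gamma_w)^2 .$$
The *centers* $\gamma_w$ of every pair of siblings will satisfy
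$$\gamma_{\rm left}<\gamma_{\rm right}. \tag{3}$$

If $m\le2$, the centers are $0,1$ at depth one and $2,5$ at depth two, and $T_0$ is the set of all leaves.

If $m\ge3$, call the leftmost branch of each tree its *spine*, and put $\gamma_w=1$ along it. The spine leaves of trees $1,\dots,m-1$ are *relays*, and $T_0$ consists of all other leaves.

For each tree $a$, choose $J_a\subseteq\{1,\dots,m-1\}\setminus\{a\}$ of size $m-2$. Let $c\in\mathbb R^{m-2}$ list the values of the relays of these trees. Every node of tree $a$ off its spine has these relays as additional parents. Its center is a smooth function $\gamma_w(c)$, chosen below. Spine nodes receive no relay edges, so every cycle of $G$ uses an edge $j\to r_a$.

**Step 2: an ambiguous pair for each leaf.** Fix $s\in T_0$ in tree $a$. Let $r_a=w_0,w_1,\dots,w_m=s$ be its branch, and let $w_l'$ be the sibling of $w_l$. Consider the $p+m-1$ equations

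$$x_{r_b}^*(\theta)=x_{r_b}^*(\theta')\quad(b\ne a),\qquad x_{w_l'}^*(\theta)=x_{w_l'}^*(\theta')\quad(1\le l\le m). \tag{4}$$

Call a solution *regular* if $\theta_a\ne\theta_a'$, the equations have independent differentials there, and both projections of the local solution manifold to $\mathbb R^p$ are immersions. That manifold has dimension $p-m+1$. We arrange a regular solution for every $s\in T_0$.

The first equations say that $\theta_b=\theta_b'$ for $b\ne a$. They make $c$ the same at both points. Write the two values of $w_{l-1}$ as $\mu_l\pm\delta_l$. Then

$$\mu_{l+1}=(\mu_l-\gamma_{w_l})^2+\delta_l^2,\qquad \delta_{l+1}=2(\mu_l-\gamma_{w_l})\delta_l, \tag{5}$$

and the two values of $w_l'$ differ by $4\delta_l(\mu_l-\gamma_{w_l'})$. Suppose that $\delta_1\ne0$ and

$$\mu_l=\gamma_{w_l'}\qquad(1\le l\le m). \tag{6}$$

By (3) and (5), every $\delta_l$ is nonzero. Near such a point, the remaining equations of (4) are therefore (6) multiplied by nonzero factors. For fixed centers we also have $\partial\mu_{l+1}/\partial\delta_l=2\delta_l\neq0$. So $(\mu_l,\mu_{l+1})$ are local coordinates on the $(\theta_a,\theta_a')$-plane whenever $(\mu_l,\delta_l)$ are.

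*Case $m=1$.* Equation (6) makes $\theta_a'$ a reflection of $\theta_a$. Any solution with $\delta_1\ne0$ is regular.

*Case $m=2$.* Take $\mu_1=\gamma_{w_1'}$, which gives $\mu_2=1+\delta_1^2$. Choose $\delta_1\in\{1,2\}$ so that $\mu_2=\gamma_{w_2'}$. These two equations fix $(\theta_a,\theta_a')$ nondegenerately. The other $p-1$ coordinates are common to both points and free, so the solution is regular.

*Case $m\ge3$.* Assign distinct points $c^s\in(0,\infty)^{m-2}$ to the leaves $s\in T_0$. Let $w_{q-1}$ be the last spine node on the branch of $s$, so that $1\le q\le m+1$. Give it the values $1/2$ and $3/2$. Pull these back to the root using $y\mapsto1+\sqrt y$, a regular inverse branch of the spine mechanism.

This determines $\theta_a\ne\theta_a'$. It gives $\mu_l>1$ for $l<q$ and $\mu_q=1$. Moreover, $(\mu_l,\delta_l)$ are local coordinates for $l\le q$. Now prescribe the centers at $c^s$, in increasing order of $l$:

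- For $l<q$, put $\gamma_{w_l'}=\mu_l$.
- For $l=q\le m$, the sibling $w_q'$ is on the spine and already has center $\mu_q=1$. Put $\gamma_{w_q}=2$.
- For $l>q$, put $\gamma_{w_l'}=\mu_l$ and $\gamma_{w_l}=\mu_l\pm1$, with the sign required by (3).

Both (3) and (6) now hold. Let $t=\min(q,m-1)$. None of the $m-2$ siblings $w_l'$ with $l\notin\{t,t+1\}$ lies on the spine. Near $c^s$, add one coordinate of $c-c^s$ to each of their centers, using every coordinate once. Keep the other prescribed centers constant.

Equations $t$ and $t+1$ of (6) then fix $(\theta_a,\theta_a')$, and the others fix $c$. The Jacobian is block triangular with invertible diagonal blocks.

Pulling $c^s$ back along the relay spines gives values of $\theta_b$, $b\in J_a$, at which $(\theta_b)_{b\in J_a}\mapsto c$ is a local diffeomorphism. The remaining $p-m+1$ coordinates are common to $\theta$ and $\theta'$ and free. The solution is therefore regular.

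Finally, use the default centers $1$ for left children and $2$ for right children. Blend the local prescriptions into these defaults with bump functions supported in small disjoint balls around the points $c^s$, each equal to one near its point. Convex combinations preserve (3) and the spine centers. One model now serves all $s\in T_0$.

**Step 3: the hypotheses.** Choose $\Theta$ with all these finitely many parameter pairs in its interior. Cut off the nonlinear mechanisms outside a neighborhood of the values reached over $\Theta$, so that all first derivatives are bounded.

Number the nodes in a topological order of $G$ without the edges $j\to r_a$, which the model does not use. For large $\Lambda$, the mechanisms are $1/2$-Lipschitz in the node variables for the norm $\max_\nu\Lambda^{-\nu}|x_\nu|$. Every sufficiently close model is thus a contraction. As $\varepsilon\to0$, its equilibrium map converges to ours in $C^1(\Theta)$, and $M$ and $\kappa$ converge uniformly.

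In our model, $M_{ji}=M_{jk}=1$ and $\kappa=-\sum_a\theta_a$. The leaves include the relays and hence determine all centers. Two siblings with centers $\gamma<\gamma'$ determine their tree parent $y$ smoothly, because
$$(y-\gamma)^2-(y-\gamma')^2=(\gamma'-\gamma)(2y-\gamma-\gamma').$$
So the leaves determine $\theta$ smoothly, and (H) holds. Embeddings of a compact box are stable in $C^1$, so (H) also holds for close models. This proves (a).

**Step 4: persistence.** Regular solutions of (4) persist under $C^1$-small changes of $x^*$. In every sufficiently close model, each $s\in T_0$ thus has a compact disk $D_s$ of solutions, of dimension $p-m+1$. We may take both projections to embed $D_s$ in the interior of $\Theta$, and $|\kappa(\theta)-\kappa(\theta')|\ge4\eta_0>0$ on $D_s$.

For a pair in $D_s$, all leaves other than $s$ agree. Indeed, the other roots agree, and hence so do their spines. If tree $a$ has a relay, it is not $s$, so it lies at or below a spine node $w_q'$ and agrees too. Thus all relays agree. Agreement now propagates through all other trees and through the subtree below each $w_l'$. This argument uses only the graph, so it applies to the perturbed mechanisms.

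Suppose that $s\notin S$ and that $S$ suffices on $\Theta\setminus E$. By (2), $E$ contains one end of every pair in $D_s$. Hence $D_s$ is covered by two Lipschitz images of subsets of $E$. It follows that $E$ is nonempty and has dimension at least $p-m+1$. This proves (b).

For (c), put $\rho=h\circ x_S^*-\kappa$. Then $|\rho|\ge2\eta_0$ at one end of every pair in $D_s$. On one of the two projected disks, this holds on a subset whose $(p-m+1)$-dimensional measure is bounded below independently of $h$. In dimension zero we use counting measure.

The function $\rho$ is $O(\Gamma)$-Lipschitz. So $|\rho|\ge\eta_0$ on normal disks over this subset, of dimension $m-1$ and radius proportional to $1/\Gamma$. Their union has volume at least a constant times $\Gamma^{1-m}$. Equation (2) and the positive lower bound on $|M_{jk}|$ finish the proof. ∎

### B.4 Proof of Proposition 4

Choose a smooth $\phi$ that is the identity outside $(-1,1)$ and maps $[-1,1]$ into itself, with
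$$-\tfrac1{2n}\le\phi'(y)<0\quad\text{for }|y|<\tfrac14,\qquad \phi'(y)>0\quad\text{for }|y|>\tfrac14 .$$
Put $\phi_s(y)=3s+\phi(y-3s)$ for $s=1,\dots,n$, and call $[3s-1,3s+1]$ the $s$-th *window*. Writing $w_s$ also for the value of that node, the model is

$$x_i=\theta-\sum_sw_s,\qquad w_s=x_i+w_s-\phi_s(w_s),\qquad x_k=x_i,$$

with $\Theta=[0,3(n+1)^2]$. The graph has the edges used by these formulas, together with $w_s\to k$ for all $s$.

(a) The middle equations say that $\phi_s(w_s)=x_i$. They force $w_s=x_i$ unless $x_i$ lies in window $s$. Since the windows are disjoint, their solutions form one smooth curve with parameter $\tau\in\mathbb R$:

- Outside the windows, $x_i=w_1=\dots=w_n=\tau$.
- In window $s$, $w_s=\tau$, while $x_i$ and all other $w_r$ equal $\phi_s(\tau)$.

The first equation becomes $\theta=(n+1)\tau$ or $\theta=\tau+n\phi_s(\tau)$, respectively. Thus $d\theta/d\tau\ge1/2$, and each $\theta$ has exactly one equilibrium.

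Let $\sigma=\phi_s'(\tau)$ in window $s$, and $\sigma=1$ outside the windows. The eigenvalues of $A-I$ are $-1$ and the roots of

$$\lambda^3+(2+\sigma)\lambda^2+(n+1+2\sigma)\lambda+(1+n\sigma).$$

This cubic comes from the three variables $x_i$, $w_s$ and $\sum_{r\ne s}w_r$. Since $\sigma\ge-1/(2n)$, its coefficients are positive, and
$$(2+\sigma)(n+1+2\sigma)-(1+n\sigma)=2n+1+5\sigma+2\sigma^2>0 .$$
The Routh–Hurwitz criterion gives stability and nondegeneracy. Also $M_{kk}=1$ and $\theta=x_i+\sum_sw_s$, so (H) holds.

The system is an invertible linear system plus bounded terms. For $\theta$ near $\Theta$, all equilibria of close models therefore lie in a fixed compact set and approach those above as $\varepsilon\to0$. The implicit function theorem gives existence, uniqueness and $C^1$ convergence. Stability and (H) persist by compactness.

(b) The parameter enters the equation of $i$ additively, so $M_{ki}=dx_i^*/d\theta$. In window $s$ this gives

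$$\kappa=-x_i^*\,\frac{\sigma}{1+n\sigma},\qquad x_i^*\ge2 .$$

Take $\tau=3s$, where $\sigma<0$. Take $\tau'\in(3s+\tfrac14,3s+1)$ with $\phi_s(\tau')=\phi_s(\tau)$, where $\sigma>0$. At the corresponding parameters, $x_i^*$ has equal values and nonzero derivatives, while $\kappa$ has opposite signs.

In every close model, the equation $x_i^*(\theta)=x_i^*(\theta')$ therefore defines a diffeomorphism between two intervals on which $\kappa$ has opposite signs. For $r\ne s$, the two values of $w_r$ are close to a common point where its equation is locally uniquely solvable given $x_i$. They are therefore equal.

So all parents of $k$ except $w_s$ agree on these pairs. If $w_s\notin S$ and $S$ suffices on $\Theta\setminus E$, equation (2) forces $E$ to contain one end of every pair. Diffeomorphisms preserve null sets, so $E$ is not null. ∎
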